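\documentclass[11pt]{article}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{fullpage}

\newcommand{\cale}{\mathcal{E}}
\newcommand{\dd}{\hbox{-}}
\newcommand{\card}[1]{\lVert#1\rVert}
\newcommand{\Pt}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\drc}[1]{\mathrm{DRC}_{\leq #1}}
\newcommand{\seats}{\mathrm{MaxSeats}}

\newcommand{\PROBLEM}[4]{
\begin{center}
{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}} \\
\midrule
{\bf Given:} & #2 \\[1mm]
{\bf #3:} & #4 \\
\bottomrule
\end{tabularx}}
\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
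\newtheorem{definition}[theorem]{Definition}

\title{The Cost of Spoilers: Dictatorship and the Complexity of\\ Destructive Recampaigning under Paretian Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In recampaigning, a party distributes its candidates over fixed districts. Chavrimootoo and Jeansonne introduced the model and showed that deciding whether all of these candidates can be elected is easy under every polynomial-time resolute rule. They left open the destructive version, where the goal is to defeat given opponents, and the approximability of the number of districts won. We prove two results about polynomial-time voting rules.
(1)~For every Paretian rule that uses candidate names only through their order, priced destructive recampaigning, with no winner bound or a bound of at least three, is in \Pt\ if the rule is a dictatorship and is \NP-complete otherwise. If the rule is resolute, unanimity can replace the Pareto condition and every winner bound is covered.
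(2)~Unless $\Pt=\NP$, no anonymous Paretian rule admits a polynomial-time constant-factor approximation of the number of districts that the party can win outright within a budget.
Both results hold without prices if the rule ignores candidates whom everyone ranks last, and the second also does if the rule is neutral. The main step is a theorem of social choice: under every anonymous Paretian rule, there are arbitrarily large sets of candidates that win a district together although no proper subset does.
\end{abstract}

\section{Introduction}

A party that has lost the fight over district lines still decides where its candidates run. Chavrimootoo and Jeansonne~\cite{CJ26} call this \emph{recampaigning}, and they ask whether a party can place its candidates so that every one of them is elected. They prove hardness for many scoring rules, but they also show that the problem reduces to bipartite matching under every polynomial-time rule that never elects two candidates at once.

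A party usually cares more about seats than about the fate of each candidate. It may well send a candidate to lose in a district, if that candidate's presence lets a colleague win there. The same paper accordingly proposes two further problems and leaves them open. One is destructive recampaigning, whose goal is to defeat specified opponents. The other is to approximate the number of districts won.

Both are forms of electoral control. Since the work of Bartholdi, Tovey, and Trick~\cite{BTT92}, extended to destructive goals by Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}, the hope has been that attacks which cannot be ruled out may at least be hard to plan. Yet impossibility and hardness are known at very different levels of generality. Dutta, Jackson, and Le Breton~\cite{DJL01} proved that under \emph{every} unanimous, nondictatorial single-winner procedure, the withdrawal of a losing candidate can change the outcome (see~\cite{EM04} for rules with ties). Hardness of control is typically proved for one rule or one family at a time, as in the dichotomy for pure scoring rules~\cite{HHS14}. The same is true of work on approximating control~\cite{BCLN26}. This leads to our question:

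\begin{quote}
Is it hard to win the most seats because of the details of the voting rule, or does the hardness already follow from the basic axioms of social choice?
\end{quote}

We find that it follows from the axioms. Our central notion is that of a \emph{team}, a minimal set of candidates whose entry achieves the party's goal in a district. If teams have at most one member, the party faces a matching problem. If larger teams exist, it faces a packing problem. The theorem of Dutta, Jackson, and Le Breton is the closest earlier result, but it does not by itself give a team of two: the spoiler that it provides might be able to win the district alone. Nor does it say how many spoilers may be needed at once.

\textbf{Contributions:} All rules in this summary are polynomial-time computable. A rule is order-invariant if it uses names only through their order, as do neutral rules and rules that use names only for lexicographic tie-breaking. It is IBC if candidates ranked last by everyone do not affect it.
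\begin{enumerate}
\item We prove a computational counterpart of Arrow's theorem (Theorem~\ref{t:main1}). Let the rule be order-invariant, and either Paretian with a winner bound of at least three (or none), or resolute and unanimous. Then priced destructive recampaigning is in \Pt\ for dictatorships and \NP-complete for all other rules. For IBC rules, prices are not needed.
\item For every anonymous Paretian rule, the number of seats that can be won outright within a budget has no polynomial-time constant-factor approximation unless $\Pt=\NP$ (Theorem~\ref{t:main2}). No assumption about names is made. For rules that are neutral or IBC, prices are not needed.
\item Behind the second result is a theorem that involves no computation: every anonymous Paretian rule has teams of unbounded size (Theorem~\ref{t:large}).
\end{enumerate}
Having many districts is essential. Some rules that satisfy the hypotheses of both hardness results are easy to control in a single district (Example~\ref{e:scan}).

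\textbf{Organization:} Section~\ref{s:prelims} gives the axioms and the models. Section~\ref{s:teams} proves the social-choice results about teams. Section~\ref{s:worst} treats the decision problems and Section~\ref{s:approx} treats approximation. The Conclusion lists open problems.

\section{Preliminaries}\label{s:prelims}

We write $[n]=\{1,\ldots,n\}$, and $\card{A}$ is the cardinality of a set $A$. For $\gamma\geq 1$, a $\gamma$-approximation is a polynomial-time algorithm that finds a solution whose value is at least $1/\gamma$ times the maximum.

\subsection{Elections and Voting Rules}

Candidates are named by positive integers. An election $(C,V)$ consists of a finite candidate set and a nonempty list of linear orders, the votes. Votes over a superset of $C$ are implicitly restricted to $C$. A voting rule $\cale$ selects a set $\cale(C,V)\subseteq C$ of winners. Candidate $x$ \emph{dominates} $y$ if every vote ranks $x$ above $y$. In the following conditions, $C$ is nonempty. A rule is
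\begin{itemize}
\item \emph{resolute} if there is always exactly one winner;
\item \emph{unanimous} if a candidate ranked first in every vote is the only winner;
\item \emph{Paretian} if there is always a winner and no winner is dominated;
\item \emph{anonymous} if reordering the list of votes does not change the winners;
\item \emph{neutral} if it commutes with every injective renaming of the candidates;
\item \emph{order-invariant} if it commutes with every increasing renaming;
\item \emph{insensitive to bottom-ranked candidates} (IBC)~\cite{LMPC25} if adding a new candidate at the bottom of every vote does not change the winners;
\item a \emph{dictatorship} if for each $n$ there is a $d\in[n]$ such that, in every election with $n$ votes, the only winner is the first choice of vote $d$.
\end{itemize}

Paretian rules are unanimous. Plurality, Borda, Copeland, and maximin are anonymous, order-invariant, Paretian, and IBC, with or without tie-breaking by name. So is STV with ties broken by name. The rules $t$-approval for $t\geq 2$ and $t$-veto are not unanimous, and our two main theorems do not cover them.

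\subsection{Our Models}

Fix a rule $\cale$ and a winner bound $\ell\in\{1,2,\ldots\}\cup\{\infty\}$. A district is an election $(C,V)$ together with a set $F\subseteq C$ of \emph{targets}. We call the members of $C$ \emph{incumbents}. A set $X$ of additional candidates, disjoint from $C$ and also ranked by $V$, \emph{clears} the district if
\[
\cale(C\cup X,V)\cap F=\emptyset \quad\text{or}\quad \card{\cale(C\cup X,V)}>\ell .
\]
For finite $\ell$, the following is the problem proposed in~\cite{CJ26}.

\PROBLEM{$\cale$ Destructive $\ell$-Recampaigning ($\cale\dd\drc{\ell}$)}
{A set $A$ of additional candidates and $k$ districts $(C_i,V_i)$ with targets $F_i\subseteq C_i$. The sets $A,C_1,\ldots,C_k$ are pairwise disjoint, and $V_i$ ranks $C_i\cup A$.}
{Question}
{Are there pairwise disjoint $A_1,\ldots,A_k\subseteq A$ such that each $A_i$ clears district $i$?}

We allow additional candidates to stay out of the race. Theorem~\ref{t:main1} also holds if all of them must run, as we explain after its proof.

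When $\ell=\infty$ and every incumbent is a target, clearing a district means winning it outright. A tie with an incumbent does not count as a win. For rules that always elect someone, this gives our optimization problem.

\PROBLEM{$\cale$ Seat Maximization ($\cale\dd\seats$)}
{A set $A$ and districts $(C_i,V_i)$ as above, with every $C_i$ nonempty.}
{Compute}
{Pairwise disjoint $A_1,\ldots,A_k\subseteq A$ that maximize the number of $i$ with $\cale(C_i\cup A_i,V_i)\subseteq A_i$.}

As in~\cite{CJ26}, the priced versions $\cale\dd\$\drc{\ell}$ and $\cale\dd\$\seats$ also specify positive integer prices $\pi(i,a)$ and a budget $B$, and they require $\sum_i\sum_{a\in A_i}\pi(i,a)\leq B$. The decision problems are in \NP\ whenever $\cale$ is polynomial-time computable.

\section{Teams and Their Properties}\label{s:teams}

This section makes no computational assumptions.

\begin{definition}
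An \emph{$\ell$-team} of a district is an inclusion-minimal set that clears it under winner bound $\ell$. The team is \emph{full} if every incumbent of the district is a target.

A rule has \emph{plentiful (full) $\ell$-teams of size $t$} if there are $R$ and $n$ such that, within every set of $R$ names, one can form a district with $n$ votes and a (full) $\ell$-team of it with at least $t$ members.
\end{definition}

\begin{observation}\label{o:plenty}
An order-invariant rule that has a (full) $\ell$-team with at least $t$ members has plentiful (full) $\ell$-teams of size $t$.
\end{observation}

\subsection{Teams of Size Two}

\begin{theorem}\label{t:arrow}
Let $\cale$ be order-invariant. Suppose that (a) $\cale$ is Paretian and $\ell\geq 3$, or (b) $\cale$ is resolute and unanimous. The following statements are equivalent.
\begin{enumerate}
\item $\cale$ is a dictatorship.
\item Every $\ell$-team has at most one member.
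\item Every full $\ell$-team has at most one member.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent{\boldmath$(1)\implies(2)$}. Let $X$ clear a district. If the dictator's favorite is some $x\in X$, then $\{x\}$ clears the district. Otherwise $\emptyset$ does.

The implication from (2) to (3) is immediate.

\noindent{\boldmath$(3)\implies(1)$}. Fix the number $n$ of votes. We write $g(S)$ for the winner set when $S$ runs and the votes are understood. All incumbents are targets in this proof. By (3), a set that clears a district has a subset of size at most one that clears it.

We use clones in the sense of Tideman~\cite{Tid87}. To give $x$ a \emph{twin} $x'$, put $x'$ directly above $x$ in every vote and directly after $x$ in the order of names. Order-invariance lets us rename candidates to make room. It also implies that $x'$ fares exactly as $x$ does when it runs in place of $x$.

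Call an election \emph{tame} if, after each of its candidates is given a twin, every subelection has at most $\ell$ winners. An election whose candidates can be split into at most three chains under domination is tame. In case~(a) this is because the twins extend the chains and each chain supplies at most one winner. In case~(b) every election is tame.

\medskip
\noindent\textbf{Step 1: A nonempty tame election has exactly one winner.}
Only case (a) with at least two candidates needs proof. Let $S$ be the candidate set. By the Pareto condition, the set of all twins clears the district with incumbents $S$. The empty set does not, so $g(S\cup\{x'\})=\{x'\}$ for some $x\in S$. Thus $\{x,x'\}$ clears the district with incumbents $S-\{x\}$. Hence $g(S)=\{x\}$ or $g((S-\{x\})\cup\{x'\})=\{x'\}$, and these two statements are equivalent.

In particular, elections with two or three candidates have one winner. Write $x\to y$ if $g(\{x,y\})=\{x\}$. This defines a tournament.

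\medskip
\noindent\textbf{Step 2: If $c\in S$ and $c\to x$ for all $x\in S-\{c\}$, then $c\in g(S)$ and $\card{g(S)}\leq\ell$.}
No subset of $S-\{c\}$ of size at most one clears the district whose only incumbent is $c$. So $S-\{c\}$ does not clear it.

\medskip
\noindent\textbf{Step 3: The tournament is transitive.}
Otherwise there is a cycle $a\to b\to c\to a$. By rotating the labels, assume $g(\{a,b,c\})=\{c\}$. Give $c$ a twin and let $S=\{a,b,c,c'\}$. We have $b\to c'\to a$, and $c'\to c$ by unanimity. The twin property and Step~2 give
\[
g(\{a,b,c'\})=\{c'\},\qquad g(\{b,c,c'\})=\{b\},\qquad g(\{a,c,c'\})=\{c'\}.
\]
Let $I$ be any of $\{b,c\}$, $\{b,c'\}$, and $\{a,c'\}$. When at most one member of $S-I$ joins $I$, the only winner lies in $I$. Hence $S-I$ does not clear the district with incumbents $I$, and $g(S)$ meets $I$. The three sets have no common member, so $\card{g(S)}\geq2$. But $S$ consists of three chains, which contradicts Step~1.

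\medskip
\noindent\textbf{Step 4: There is a dictator.}
Arrow's theorem~\cite{Arr63} concerns maps from $n$ linear orders of three candidates to a linear order. It says that such a map always returns the order of one fixed voter, provided that it preserves unanimous comparisons and orders each pair using only the voters' comparisons of that pair. The relation $\to$ on three fixed names satisfies these hypotheses, so it follows some vote $d$. By order-invariance, it follows vote $d$ on every pair of names.

By Step~2, every nonempty election with $n$ votes has at most $\ell$ winners, and these include the first choice of vote $d$. So every such election is tame, and by Step~1 it has no other winner.
\end{proof}

\subsection{Teams of Unbounded Size}

Nondictatorship alone does not force large teams (see Example~\ref{e:junta}). We now show that, for Paretian rules, anonymity does.

\begin{theorem}\label{t:large}
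For each $t\geq1$, every anonymous Paretian rule has plentiful full $\infty$-teams of size~$t$.
\end{theorem}

The idea is as follows. If teams are small, then after any set of losing candidates is deleted, a bounded number of them can be brought back so that the rule again picks one of the old winners. We build an election in which every possible winner can be hidden among random look-alikes, at many nested levels. The few candidates brought back must miss one of the levels. At that level, an anonymous rule has too little information to find the winner.

Fix $s\geq1$ and put
\[
\kappa=2s+s(s+1)4^s,\qquad r=\kappa+s .
\]

\begin{lemma}\label{l:restore}
Let $(S,V)$ be an election and write $g(U)=\cale(U,V)$. Assume:
\begin{quote}
$(\dagger)$ For all disjoint $I,Y\subseteq S$ with $I\neq\emptyset$ and $g(I\cup Y)\subseteq Y$, there is an $X\subseteq Y$ with $\card X\leq s$ and $g(I\cup X)\subseteq X$.
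\end{quote}
Let $U,W\subseteq S$ satisfy $\card W\leq s$ and $g(U)\subseteq W$. Then for every nonempty $C\subseteq U-W$ there is a $K\subseteq U-C$ with $\card K\leq\kappa$ and $g(C\cup K)\subseteq W$.
\end{lemma}

\begin{proof}
Choose a smallest $K\subseteq U-C$ with $g(C\cup K)\subseteq W$. Let $z=\card{K-W}$, and suppose for a contradiction that $z>\kappa-s$.

Draw a uniformly random sequence $y_1,\ldots,y_{s+1}$ of distinct members of $K-W$. Apply $(\dagger)$ to $Y=(K\cap W)\cup\{y_1,\ldots,y_{s+1}\}$ and $I=(C\cup K)-Y$. The resulting $X$ is a proper subset of $Y$. By the minimality of $K$, the set $g(I\cup X)$ is not contained in $W$, so it contains some $y_i$. Thus, whatever the draw, there are $i\in[s+1]$, $J\subseteq[s+1]-\{i\}$, and $W'\subseteq K\cap W$ such that
\[
g\bigl((C\cup K)-W'-\{y_h\mid h\in J\}\bigr)
\]
has at most $s$ members and contains $y_i$.

Fix $(i,J,W')$ and condition on $(y_h)_{h\in J}$. The displayed set is then fixed, while $y_i$ is uniform on at least $z-s$ candidates. So the event for this triple has probability at most $s/(z-s)$. There are at most $(s+1)4^s$ triples, which gives $1\leq s(s+1)4^s/(z-s)<1$. Hence $z\leq\kappa-s$ and $\card K\leq\kappa$.
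\end{proof}

A \emph{lottery} is a probability distribution on the linear orders of a finite nonempty candidate set. Two lotteries have the same \emph{type} if an increasing renaming turns one into the other. Given lotteries on disjoint sets, we \emph{stack} them by drawing their orders independently and concatenating the results in a prescribed sequence. We \emph{shuffle} them by doing the same with an independent, uniformly random sequence. A lottery is \emph{nested} if it is built from single candidates by these two operations.

Nested lotteries have rational probabilities, and their restrictions to nonempty subsets are nested. Each operation may be assumed to have at least two operands, so there are only finitely many nested lotteries on a given set. Let $\nu$ be the number of types of nested lotteries with at most $s+\kappa$ candidates.

\begin{construction}\label{c:lottery}
Let $L_0$ consist of one candidate. For $j\in[r]$, suppose that $L_{j-1}$ has $m_{j-1}$ candidates. Let $\Sigma_j$ be the set of types of its restrictions to nonempty subsets, and let
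\[
M_j=1+rs^2\,\nu\,2^{s m_{j-1}+s+\kappa}\,\card{\Sigma_j}.
\]
For each $(e,i,\sigma)\in\{\mathrm{left},\mathrm{right}\}\times[M_j]\times\Sigma_j$, form a \emph{branch} by stacking a fresh copy of $L_{j-1}$ above a fresh lottery $Z_{e,i,\sigma}$ of type $\sigma$. We call the latter a \emph{decoy block} and call $i$ the \emph{index} of the branch. Let $L_j$ be the shuffle of all the branches.

Give each decoy block and each copy of $L_{j-1}$ its own interval of names, preserving its type. The left decoy blocks come first, in nondecreasing order of index. The copies of $L_{j-1}$ come next. The right decoy blocks come last, again in nondecreasing order of index.
\end{construction}

Within $L_r$, a \emph{copy} of $L_j$ always means one created by this recursion, and never part of a decoy block. The candidates forming the copies of $L_0$ are \emph{heads}. Every other candidate lies in a decoy block and is dominated by a head.

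We need one consequence of the recursive form. Suppose that a set $U$ meets each of several disjoint copies. Let $U^-$ consist of one representative from $U$ in each of these copies, together with all members of $U$ outside them. The lottery on $U$ arises from the lottery on $U^-$ by replacing each representative with an independent draw from the lottery on the part of $U$ in its copy. Also, each copy occupies an interval of names. This gives the following.

\begin{observation}\label{o:subst}
The type of the lottery on $U$ is determined by the type on $U^-$, the positions of the representatives in the name order of $U^-$, and the types on the parts that they represent.
\end{observation}

\begin{proof}[Proof of Theorem~\ref{t:large}]
Let $\cale$ be anonymous and Paretian, and take $s=t$.

\medskip
\noindent\textbf{Step 1: Choosing the election.}
Let $L_r$ have $m$ candidates, and let $n$ be a common denominator of its probabilities. For $h\leq m$, color each set of $h$ names by the table of $\cale$ on all $n$-vote elections over that set, after the increasing renaming to $[h]$. There are finitely many colors. Applying Ramsey's theorem for each $h$, we get an $R$ such that every set of $R$ names contains a set $S$ of $m$ names whose subsets of equal size have equal colors.

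Place $L_r$ on such an $S$ by the increasing renaming, and let $V$ consist of $n$ votes with exactly its frequencies. Write $g(U)=\cale(U,V)$. By anonymity and the choice of $S$,
\begin{quote}
$(\ddagger)$ the type of the lottery on $U$ determines the positions of $g(U)$ in the name order of~$U$.
\end{quote}
If $(\dagger)$ fails, then $S$ contains a district with a full $\infty$-team of more than $s$ members, as required. So assume $(\dagger)$.

Let $Z$ be the set of all decoys. By the Pareto condition, $g(S)$ consists of heads. By $(\dagger)$, there is a set $W$ of at most $s$ heads with $g(Z\cup W)\subseteq W$. This set is nonempty.

\medskip
\noindent\textbf{Step 2: Hiding $W$.}
Call a copy \emph{active} if it meets $W$. Call $j\in[r]$ \emph{calm} if each active copy $Q$ of $L_j$ contains exactly one active copy of $L_{j-1}$, which we then denote by $Q'$. As $j$ goes from $0$ to $r$, the number of active copies of $L_j$ falls from $\card W$ to one, and it falls strictly at each level that is not calm. So at least $r-(s-1)=\kappa+1$ levels are calm.

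For each calm $j$ and each active copy $Q$ of $L_j$, independently make a uniformly random \emph{choice}
\[
(p,\sigma_1,\ldots,\sigma_{M_j-1})\in[M_j]\times\Sigma_j^{M_j-1}.
\]
Let $i_1<\cdots<i_{M_j-1}$ be the indices other than that of the branch containing $Q'$. Let $C_Q$ be the union of the following decoy blocks of $Q$:
\[
Z_{\mathrm{left},i_h,\sigma_h}\ \text{ for } h<p,
\qquad
Z_{\mathrm{right},i_h,\sigma_h}\ \text{ for } h\geq p .
\]
These blocks and $Q'$ lie in distinct branches. So if $Y\subseteq Q'$ is nonempty and has type $\sigma$, then the lottery on $C_Q\cup Y$ is a shuffle of $M_j$ blocks. The blocks follow one another in the name order, and their types form the \emph{word}
\begin{equation}\label{eq:word}
(\sigma_1,\ldots,\sigma_{p-1},\sigma,\sigma_p,\ldots,\sigma_{M_j-1})\in\Sigma_j^{M_j}.
\end{equation}
This word alone determines the type of the lottery on $C_Q\cup Y$.

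Call $Q$ \emph{exposed} if some $U\subseteq S$ satisfies the following conditions:
\begin{enumerate}
\item[(i)] at most $\kappa$ members of $U$ lie outside the active copies of $L_j$;
\item[(ii)] $U\cap(P-P')=C_P$ for every active copy $P$ of $L_j$;
\item[(iii)] $\card{g(U)}\leq s$ and $g(U)\cap Q'\neq\emptyset$.
\end{enumerate}

\medskip
\noindent\textbf{Step 3: Whatever the choices, some copy is exposed.}
Let $C$ be the union of all the sets $C_Q$. Lemma~\ref{l:restore}, applied to $Z\cup W$, gives a set $K$ with $\card K\leq\kappa$ and $g(C\cup K)\subseteq W$.

The \emph{ring} of a calm level $j$ is the union of the sets $Q-Q'$ over the active copies $Q$ of $L_j$. The rings are disjoint from one another and from $W$. There are at least $\kappa+1$ of them, so $K$ misses the ring of some calm $j$. Hence $C\cup K$ satisfies (ii) at level $j$.

Let $C^*$ consist of the members of $(C\cup K)-W$ that lie in active copies of $L_j$. Apply Lemma~\ref{l:restore} again, now to $C\cup K$ and its nonempty subset $C^*$. We get $K^*\subseteq(C\cup K)-C^*$ with $\card{K^*}\leq\kappa$ such that $U=C^*\cup K^*$ has $g(U)\subseteq W$. This $U$ satisfies (i). It agrees with $C\cup K$ on the ring of $j$, so it satisfies (ii). Its winner set is a nonempty subset of $W$, so (iii) holds for some active copy $Q$ of $L_j$.

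\medskip
\noindent\textbf{Step 4: With positive probability, no copy is exposed.}
Fix a calm $j$ and an active copy $Q$ of $L_j$, and condition on the choices at all other copies. For each choice at $Q$ that makes $Q$ exposed, pick a witness $U$ and write down a \emph{record} with three entries.
\begin{itemize}
\item The word~\eqref{eq:word} for $Y=U\cap Q'$, which is nonempty by (iii). There are at most $\card{\Sigma_j}^{M_j}$ possibilities.
\item The sets $U\cap P'$ for the other active copies $P$ of $L_j$. There are at most $2^{sm_{j-1}}$ possibilities.
\item The type on $U^-$ and the positions of its representatives, where $U^-$ is formed using the active copies of $L_j$. By (i), $\card{U^-}\leq s+\kappa$, so there are at most $\nu2^{s+\kappa}$ possibilities.
\end{itemize}
By (ii) and Observation~\ref{o:subst}, the record determines the type on $U$. It also determines which positions in the name order of $U$ belong to each of the $M_j$ blocks of the word. By $(\ddagger)$, it therefore determines which of these blocks contain winners. By (iii), there are at most $s$ such blocks, and block $p$ is one of them. The word and $p$ together determine the choice at $Q$. So each record comes from at most $s$ choices.

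There are $M_j\card{\Sigma_j}^{M_j-1}$ choices at $Q$ in all. The probability that $Q$ is exposed is thus at most
\[
\frac{s\,\nu\,2^{sm_{j-1}+s+\kappa}\,\card{\Sigma_j}}{M_j}<\frac1{rs}.
\]
At most $rs$ active copies belong to calm levels. With positive probability none of them is exposed, contradicting Step~3.
\end{proof}

\subsection{Teams in the Presence of Fillers}

Without prices, nothing keeps an unintended candidate out of a district. We will rank such candidates below all others, in the same order in every vote, and call them \emph{fillers}. Under IBC they have no effect. For neutral rules, only their number matters, and we can dispense with IBC as follows.

Say that a set $Y$ \emph{prevails} over incumbents $I$ if, for some number of fillers, no incumbent wins when $I$, $Y$, and the fillers run. A \emph{padded team} is an inclusion-minimal prevailing set.

\begin{lemma}\label{l:neutral}
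Every anonymous, neutral, Paretian rule has arbitrarily large padded teams.
\end{lemma}

\begin{proof}
Suppose that all padded teams have at most $s\geq1$ members. Take $s+s(s+1)$ chains, each a fixed order of $s+1$ candidates, and cast one vote for each way of concatenating the chains. Let $I$ contain every candidate except the tops of the chains. The tops prevail over $I$ by the Pareto condition. So some set $W$ of at most $s$ tops does.

At least $s(s+1)$ chains miss $W$. For each $i\in[s]$, select $s+1$ of these, using different chains for different $i$, and put the $i$ highest members of $I$ from each of them into a set $C$. Since $C\subseteq I$, the set $(I\cup W)-C$ prevails over $C$. Hence so does a subset $Y$ of size at most $s$.

Consider an election witnessing this, and let $y$ be a winner. Fillers are dominated, and so are the members of $Y$ in chains that meet $C$. Thus the chain of $y$ misses $C$, and exactly $i$ of its members run, for some $i\in[s]$. One of the $s+1$ chains selected for $i$ misses $Y$. Exchanging the running members of these two chains, in order, preserves the multiset of votes. By anonymity and neutrality, a member of $C$ also wins, a contradiction.
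\end{proof}

\section{Worst-Case Complexity}\label{s:worst}

The easy side follows the matching approach that~\cite{CJ26} uses for constructive 1-recampaigning.

\begin{lemma}\label{l:easy}
If $\cale$ is polynomial-time computable and every $\ell$-team has at most one member, then $\cale\dd\drc{\ell}$ and $\cale\dd\$\drc{\ell}$ are in \Pt.
\end{lemma}

\begin{proof}
In any solution, each $A_i$ can be shrunk to a team without raising the cost. So we discard the districts that $\emptyset$ clears, and we join each remaining district to the candidates that clear it alone. It then suffices to find a cheapest matching that covers the remaining districts, which takes polynomial time~\cite{RT12}.
\end{proof}

Both of our reductions end with the same step.

\begin{construction}\label{c:complete}
Suppose that each district has at least one incumbent and a set of \emph{listed} members of $A$, and that its votes rank its incumbents and listed candidates. Append all other members of $A$ to its votes as fillers. In the priced setting, give listed candidates price $1$ and the others price $\card A+1$, and let $B=\card A$.
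\end{construction}

With prices, the affordable assignments are exactly those that use only listed candidates. Without prices and under IBC, unlisted candidates do not change any winner set. In both cases we may ignore them.

\begin{lemma}\label{l:sat}
Let $\cale$ be polynomial-time computable and unanimous, with plentiful $\ell$-teams of size two. Then $\cale\dd\$\drc{\ell}$ is \NP-complete, and so is $\cale\dd\drc{\ell}$ if $\cale$ is IBC\@. In these cases, for an absolute constant $\varepsilon>0$, it is \NP-hard to distinguish yes-instances from instances in which at most a $1-\varepsilon$ fraction of the districts can be cleared. If full $\ell$-teams of size two are plentiful, all of this holds with every incumbent a target.
\end{lemma}

\begin{proof}
Consider formulas with three variables per clause in which each variable occurs in exactly five clauses. For some $\delta>0$, it is \NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\delta$ fraction of the clauses~\cite{Fei98}.

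Take such a formula, with $v$ variables and $5v/3$ clauses. We apply a standard transformation: replace each variable by five copies, one per occurrence, and join the copies by a cycle of five implications. After negating variables where needed, each variable of the new formula $\varphi$ occurs twice positively and once negatively. Satisfiability is preserved. If the copies of a variable disagree, then one of its implications fails, and making them agree affects at most five original clauses. So in the negative case, every assignment falsifies at least $\delta v/3$ clauses of $\varphi$.

For each variable $x$ of $\varphi$, take $R$ fresh names. Within them, find a district $D_x$ and a team $X_x$ with at least two members (a full one, if possible). Since $R$ and $n$ are constants, exhaustive search takes polynomial time. Let two members of $X_x$ represent the positive occurrences of $x$. Add a fresh candidate $q_x$, representing the negative occurrence, at the top of every vote of $D_x$. The listed candidates of $D_x$ are $X_x\cup\{q_x\}$. By unanimity and the minimality of $X_x$, a listed set clears $D_x$ if and only if it contains $q_x$ or all of $X_x$.

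For each clause, create a district with one fresh incumbent, who is a target. List the candidates that represent the occurrences in the clause, and let a single vote rank them above the incumbent. By unanimity, a listed set clears this district if and only if it is nonempty. Let $A$ be the set of all listed candidates and apply Construction~\ref{c:complete}. There are $k=35v/3$ districts.

Suppose that $\varphi$ is satisfiable. Send $q_x$ to $D_x$ if $x$ is true, and send $X_x$ there if $x$ is false. The candidates representing true occurrences remain free, and they clear all the clause districts.

Conversely, suppose that an assignment of candidates leaves $u$ districts uncleared. Set $x$ to false exactly if all of $X_x$ is sent to $D_x$. A clause whose district receives a positive occurrence is then satisfied. A clause whose district receives $q_x$ is satisfied unless $D_x$ is uncleared, and each $x$ accounts for at most one such clause. So at most $u$ clauses are falsified. In the negative case, $u\geq\delta v/3=\delta k/35$, and we take $\varepsilon=\delta/35$.
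\end{proof}

Observation~\ref{o:plenty} and the last two lemmas give a dichotomy for every winner bound.

\begin{proposition}\label{p:dichotomy}
Let $\cale$ be polynomial-time computable, order-invariant, and unanimous. For each $\ell$, $\cale\dd\$\drc{\ell}$ is in \Pt\ if all $\ell$-teams have at most one member, and is \NP-complete otherwise. If $\cale$ is IBC, the same holds for $\cale\dd\drc{\ell}$.
\end{proposition}

Theorem~\ref{t:arrow} now identifies the boundary.

\begin{theorem}\label{t:main1}
Let $\cale$ be polynomial-time computable and order-invariant. Suppose that (a) $\cale$ is Paretian and $3\leq\ell\leq\infty$, or (b) $\cale$ is resolute and unanimous and $\ell$ is arbitrary.
\begin{enumerate}
\item If $\cale$ is a dictatorship, then $\cale\dd\drc{\ell}$ and $\cale\dd\$\drc{\ell}$ are in \Pt.
\item Otherwise $\cale\dd\$\drc{\ell}$ is \NP-complete, and so is $\cale\dd\drc{\ell}$ if $\cale$ is IBC\@. This holds even when every incumbent is a target, and with the gap of Lemma~\ref{l:sat}.
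\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem~\ref{t:arrow} and Lemma~\ref{l:easy}. In part 2, Theorem~\ref{t:arrow} gives a full $\ell$-team with at least two members. Apply Observation~\ref{o:plenty} and Lemma~\ref{l:sat}.
\end{proof}

The classification is unchanged if every additional candidate must run. For hardness, add a district with no incumbents in which all prices are one. Under a dictatorship, further entrants never undo the clearing of a district. So we charge each candidate its lowest price in advance, use the remaining price differences in the matching, and send each unmatched candidate to its cheapest district.

The next proposition shows that, unless $\Pt=\NP$, none of the three side conditions can be dropped.

\begin{proposition}\label{p:sharp}
There are polynomial-time computable, Paretian, nondictatorial rules $\cale_1,\cale_2,\cale_3$ with the following properties.
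\begin{enumerate}
\item $\cale_1$ is neutral and IBC, and $\cale_1\dd\$\drc{\ell}\in\Pt$ for $\ell\leq2$.
\item $\cale_2$ is resolute and IBC, and $\cale_2\dd\$\drc{\ell}\in\Pt$ for all $\ell$.
\item $\cale_3$ is resolute and neutral, and $\cale_3\dd\drc{\ell}\in\Pt$ for all $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
The stated axioms follow directly from the definitions below, so we give only the algorithms.

(1) Form the majority tournament, with the first vote breaking pairwise ties. Let $\cale_1$ elect its uncovered set, that is, the candidates that reach all others in at most two steps. A candidate that beats all others is the only winner. If there is none, then every candidate is beaten by a winner, so there are at least three winners. Thus for $\ell\leq2$, a district is uncleared exactly if some target beats everyone else who runs. If $\emptyset$ does not clear a district but $X$ does, then some $x\in X$ beats that target, and $\{x\}$ clears the district. Lemma~\ref{l:easy} applies.

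(2) Let $y$ be the first vote's favorite among the candidates not named $1$. The rule $\cale_2$ elects $1$ if $1$ runs alone or dominates $y$, and it elects $y$ otherwise. If $X$ clears a district, then so does $X\cap\{1,y\}$, since the winner is the same. If both $1$ and $y$ are in $X$, then $\{y\}$ clears it. Again Lemma~\ref{l:easy} applies.

(3) Let $\cale_3$ elect the favorite of the first vote if the number of candidates is odd, and the favorite of the last vote otherwise. Suppose that $X$ clears a district. If an incumbent wins, then every set of size $\card X\bmod2$ clears the district. If $x\in X$ wins, then so does every set of size one or two that contains $x$ and has the parity of $X$. Each district therefore has polynomially many options, each specifying a size and at most one member. A minimum-cost matching selects one option per district, with distinct specified members and least total size. Accept if and only if such a selection exists and its total size is at most $\card A$.
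\end{proof}

\section{Approximating the Number of Seats}\label{s:approx}

Large teams let us encode independent sets: adjacent vertices become districts whose teams share a member. For an order-invariant rule, the names are easy to arrange. An arbitrary anonymous rule may behave differently on different names, and we need an embedding lemma. Its proof is the iterated dependent random choice argument used by Conlon, Fox, and Sudakov~\cite{CFS09} for sparse hypergraphs.

\begin{lemma}\label{l:embed}
Fix $R\geq t\geq1$ and $0<\rho\leq1$. There is an $N_0$ for which the following holds. Let $G$ be a graph on $q$ vertices whose edges are properly colored from $[t]$. Let $P_1,\ldots,P_R$ be disjoint sets of size $N=q^2+N_0$, and let $H\subseteq P_1\times\cdots\times P_R$ have density at least $\rho$. In polynomial time we can find a tuple $z^v\in H$ for each vertex $v$ such that, for $u\neq v$, we have $z^u_i=z^v_i$ exactly if $uv$ is an edge of color $i$.
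\end{lemma}

\begin{proof}
Let $h=4R$, $\rho_R=\rho$, and $\rho_{i-1}=\rho_i^h/2$. Choose $N_0$ with $N_0^{-2}<\rho_0$. Starting from $H_R=H$, we construct sets $H_i\subseteq P_1\times\cdots\times P_i$ of density at least $\rho_i$. We require that for all $z,z'\in H_{i-1}$, possibly equal, at least $q$ elements $y\in P_i$ satisfy $(z,y),(z',y)\in H_i$. Call such a $y$ a common extension.

Given $H_i$, draw $y_1,\ldots,y_h\in P_i$ independently and uniformly, and let
\[
H_{i-1}=\{z\mid (z,y_a)\in H_i\text{ for all }a\in[h]\}.
\]
By convexity, its expected density is at least $\rho_i^h$. So with probability at least $\rho_{i-1}$, its density is at least $\rho_{i-1}$. A pair with fewer than $q$ common extensions lies in $H_{i-1}$ with probability at most $(q/N)^h\leq N^{-2R}$. There are at most $N^{2R-2}$ pairs, so the probability that some such pair survives is at most $N^{-2}<\rho_{i-1}$. A suitable draw therefore exists, and we find it by trying all $N^h$ draws.

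The set $H_0$ consists of the empty tuple. We now build the tuples $z^v$ one coordinate at a time, keeping each prefix of length $i$ in $H_i$. At step $i$, partition the vertices into the edges of color $i$ and singletons. There are at most $q$ parts, and the prefixes in each part have at least $q$ common extensions. Give different parts different extensions.
\end{proof}

\begin{lemma}\label{l:is}
Let $\cale$ be polynomial-time computable, always elect someone, and have plentiful full $\infty$-teams of every size. Unless $\Pt=\NP$, $\cale\dd\$\seats$ has no constant-factor approximation. If $\cale$ is IBC, the same holds for $\cale\dd\seats$.
\end{lemma}

\begin{proof}
For each constant $\gamma$, there is a $\Delta$ such that Maximum Independent Set in graphs of maximum degree $\Delta$ has no $\gamma$-approximation unless $\Pt=\NP$~\cite{AFWZ95}. Let $G$ be such a graph. Greedily find a proper edge coloring with $t=2\Delta$ colors. Let $R$ and $n$ witness that full $\infty$-teams of size $t$ are plentiful.

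Take disjoint sets of names $P_1,\ldots,P_R$ as in Lemma~\ref{l:embed}, with $\rho=2^{-R}$. For each tuple in their product, find by exhaustive search a district and a full $\infty$-team of at least $t$ members that use only names in the tuple. For a set $H$ of tuples of density at least $2^{-R}$, the team occupies the same set of coordinates. Renumber the coordinates so that this set includes $[t]$, and apply Lemma~\ref{l:embed}.

For each vertex $v$, use the district found for $z^v$ and list its team $X_v$. Incumbents lie in coordinates outside the teams, so each belongs to one district and to no team. Two teams $X_u$ and $X_v$ meet exactly if $uv$ is an edge. Let $A=\bigcup_vX_v$ and apply Construction~\ref{c:complete}.

By minimality, the party wins the district of $v$ exactly if it sends all of $X_v$ there. So the sets of districts that can be won together are exactly the independent sets of $G$. A $\gamma$-approximation for seats would give one for independent sets.
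\end{proof}

\begin{theorem}\label{t:main2}
Let $\cale$ be polynomial-time computable, anonymous, and Paretian. Then $\cale\dd\$\drc{\infty}$ is \NP-complete, and $\cale\dd\$\seats$ has no constant-factor approximation unless $\Pt=\NP$. If $\cale$ is IBC or neutral, both statements also hold without prices.
\end{theorem}

\begin{proof}
The priced and IBC cases follow from Theorem~\ref{t:large} and Lemmas~\ref{l:sat} and~\ref{l:is}.

Let $\cale$ be neutral. Lemma~\ref{l:neutral} gives a district with a padded team of any required minimum size. Say that this team succeeds with $f$ fillers. Carry out both reductions with renamed copies of this district and team, and add $fk$ additional candidates that are listed nowhere. A copy is cleared by its team together with $f$ of these candidates. It is not cleared by a proper subset of its team, whichever unlisted candidates are added. By unanimity, fillers make no difference in a clause district, or in a district $D_x$ that receives $q_x$. Both correctness arguments therefore apply unchanged.
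\end{proof}

For order-invariant rules, team size gives an exact criterion. Let $\tau(\cale)$ be the supremum of the sizes of the full $\infty$-teams of $\cale$.

\begin{proposition}\label{p:greedy}
Let $\cale$ be polynomial-time computable and order-invariant, and suppose that it always elects someone. If $\tau=\tau(\cale)$ is finite, then $\cale\dd\$\seats$ has a $(\tau+1)$-approximation. Otherwise it has no constant-factor approximation unless $\Pt=\NP$.
\end{proposition}

\begin{proof}
The second claim follows from Observation~\ref{o:plenty} and Lemma~\ref{l:is}.

For the first, enumerate all pairs consisting of a district and a set of at most $\tau$ candidates that wins it. While the budget allows, take a cheapest pair that shares no district or candidate with an earlier pair. Consider an optimal solution consisting of $q$ teams, with prices $o_1\leq\cdots\leq o_q$. After $j$ steps, at most $(\tau+1)j$ of them conflict with the chosen pairs. If $(\tau+1)j<q$, a next pair exists and costs at most $o_{(\tau+1)j+1}$. Hence the first $\lceil q/(\tau+1)\rceil$ pairs fit within the budget.
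\end{proof}

\begin{example}\label{e:junta}
Elect the smallest name among the first choices of the first $t$ votes (or of all votes, if there are fewer). This rule is Paretian, resolute, order-invariant, and IBC\@. A winning set can be shrunk to its members among those first choices, so $\tau\leq t$. Equality holds: take one incumbent, named $1$, and $t$ additional candidates, the $i$th of whom is above the incumbent only in vote $i$. So every positive integer occurs as $\tau$, and anonymity in Theorems~\ref{t:large} and~\ref{t:main2} cannot be weakened to nondictatorship (for the latter, unless $\Pt=\NP$).
\end{example}

\begin{example}\label{e:scan}
Scan the candidates by increasing name. The first is the leader, a later candidate takes the lead if it dominates the current leader, and the last leader wins. This rule is anonymous, resolute, order-invariant, and IBC\@. It is Paretian, because a candidate that dominated the last leader would dominate every leader and would itself have led. Both hardness theorems apply to it without prices. In a single district, however, the cheapest way to elect or defeat a given candidate by adding candidates is a shortest path, whose states record the position of the scan and the leader.
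\end{example}

\section{Conclusion}

Under a polynomial-time resolute rule, it is easy to decide whether a party can elect all of its candidates~\cite{CJ26}. When the goal is to win the districts, losing candidates become a resource, and basic axioms make that resource hard to allocate. Table~\ref{table:summary} collects the results. We close with some questions that we have not settled.

\begin{table}[ht]
\centering
\caption{Results for polynomial-time Paretian rules in the priced setting. Lower bounds on approximation assume $\Pt\neq\NP$. The hardness results hold without prices for IBC rules, and in the last row also for neutral rules.}
\label{table:summary}
\footnotesize
\begin{tabular}{l|l|l}
Rule & Destructive recampaigning & Seat maximization\\\hline
Dictatorship & \Pt\ for all $\ell$ & 2-approximable\\
Order-invariant, nondictatorial & \NP-complete for $\ell\geq3$ (all $\ell$ if resolute) & No approximation scheme\\
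Anonymous & \NP-complete for $\ell=\infty$ & No constant factor
\end{tabular}
\end{table}

\paragraph{Modeling.}
We counted a tie with an incumbent as a lost seat. For rules with ties, counting it as a win gives a different problem. Randomized rules, with the expected number of seats as the objective, are another natural setting in which to look for the boundary of tractability.

\paragraph{Relationships.}
For $\ell\leq2$, Proposition~\ref{p:dichotomy} reduces the complexity question to one about teams, and Proposition~\ref{p:sharp} shows that some nondictatorial rules are on the easy side. An axiomatic description of those rules would complete the picture. We also do not know whether the unpriced part of Theorem~\ref{t:main2} holds for rules that are neither neutral nor IBC.

\paragraph{Complexity.}
The election in Construction~\ref{c:lottery} is enormous compared with the team that it yields. How large a team must every anonymous Paretian rule have in elections of a given size? Good bounds could replace ``every constant'' in Theorem~\ref{t:main2} by an explicit growing factor. Finally, our results concern the worst case on unrestricted votes, and it remains to be seen what survives on domains such as single-peaked electorates.

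\end{document}
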